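\documentclass{article}
\usepackage{algorithm,algorithmic,amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Federated Bayesian Computation on Count Data:\\ Optimal Privacy via Zeros of the Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated Bayesian computation one would like to draw from the exact posterior while keeping all communication differentially private. Bierkens and Duncan gave an asymptotically exact federated sampler with a privacy guarantee for a single event time. We determine how good the guarantee for a complete run can be, for any interactive method in which a computationally unbounded server sees all messages. We consider posteriors that depend on the data through a fixed number of counts, where the log-likelihood contribution of one record has finite oscillation $D$. For every such model and prior, with $M$ workers, the smallest $\eps$ compatible with vanishing $\delta$ and vanishing sampling error is of order $D+\log(1+M/R)$. Here $R$ is the distance from the range of the counts to the nearest complex zero of the partition function. The bound is attained by a one-round sampler with no error and $\delta=0$. For intercept-only logistic regression with a uniform prior on $[-1,1]$, $N$ observations and $N^{3/4}$ workers, exactness forces $\eps\ge\frac14\log N-\mathcal O(1)$, although any fixed accuracy is possible with $\eps\to0$. We also bound the cost of a positive error and a positive $\delta$ in models with a single count.
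\end{abstract}

\section{Introduction}

Suppose that data are spread over $M$ workers, and that a server, which the workers do not trust, has to produce a draw from the joint posterior. Bierkens and Duncan \cite{BD22} proposed Federated Piecewise Deterministic Monte Carlo (Fed-PDMC) for this task. Their method has the correct stationary distribution, and their Theorem 5.1 shows that one proposed event time is $(\eps,\delta)$-differentially private if the refreshment rate is large enough. Exactness, however, is reached only after infinitely many messages. This leaves the question whether exactness and privacy can hold together for a whole run, and at what value of $\eps$.

With a trusted server, exactness does not conflict with privacy. A posterior draw is an instance of the exponential mechanism \cite{MT07}, and it is private as soon as the log-likelihood is bounded \cite{DNZ17,WFS15}; see \cite{ZL26} for a recent treatment. The privacy of Markov chain implementations is studied in \cite{YE19,HJDH19,LMW23,BJRD25}. These works do not give lower bounds in terms of a number of mutually distrustful data holders.

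A second approach is to perturb the sufficient statistics, and then to substitute them into the posterior \cite{FGWC16} or to condition on them \cite{BS18}. This is easy to federate, but it changes the target distribution. Known lower bounds for an untrusted server concern estimation: a sum over $M$ parties has error of order $\sqrt M$ at constant $\eps$ \cite{BNO08,CSS12}, and there are minimax bounds for federated parametric inference, e.g.\ \cite{APP26}. Such results suggest that federation multiplies the privacy cost by $\sqrt M$, and that it is harmless when the added noise is small on the scale of the posterior. We will see that both suggestions are wrong for exact sampling.

Our arguments use several earlier ideas. Kairouz, Oh and Viswanath \cite{KOV14} showed that randomized response is optimal among interactive protocols when each party holds one bit, and this is the first step of our lower bounds. Our sampler uses the truncated geometric mechanism of \cite{GRS12}. Geometric and Laplace noise can be inverted by a second order operator \cite{CDD25,HIPS26}, and Gupte and Sundararajan \cite{GS10} used positivity of this inverse to describe what can be derived from one noisy count. We have to establish positivity after $M$ inversions, for which we adapt Walter's proof of the Cauchy--Kovalevskaya theorem \cite{Wal85}. Complex zeros of partition functions are a classical tool in statistical physics \cite{YL52} and in approximate counting \cite{Bar16}, and analyticity also governs fast exact simulation from coin flips \cite{NP05}. To our knowledge, they have not been shown to determine a privacy cost.

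We consider posteriors that depend on the data through a fixed number of counts, with log-likelihood contributions of finite oscillation $D$, and we write $R$ for the distance from the range of the counts to the zeros of the partition function. We show that:
(i) every family of federated samplers whose error and $\delta$ tend to zero needs $\eps\gtrsim D+\log(1+M/R)$, however many rounds it uses;
(ii) this order is attained in one round, with no error and $\delta=0$;
(iii) for a single count, if $R\le M$ and $1/R$ is comparable to the largest posterior standard deviation of one record's contribution, the optimal value of $e^\eps+e^{-\eps}-2$ for error $\eta$ and $\delta=0$ is of order $M\log(1/\eta)/R^2$, for $\log(1/\eta)$ between a large constant and a small multiple of $R$;
(iv) there are simple models in which exact federated sampling costs a factor of order $M$ more than sampling by a trusted server, while a factor $\mathcal O(\sqrt M)$ suffices for any fixed accuracy.
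The lower bounds apply to Fed-PDMC with any dynamics, jump kernels and refreshment rates.

The setting is described in Section~\ref{sec:setting}. Exact sampling is treated in Section~\ref{sec:exact} and approximate sampling in Section~\ref{sec:approx}. Section~\ref{sec:examples} works out three examples. Proofs of the theorems are in the Appendix.

\section{Federated sampling from count data}
\label{sec:setting}

\subsection{The posterior}

Worker $m$ holds a vector of $d$ counts $s_m\in\prod_{i=1}^d\{0,\dots,n_{m,i}\}$, where the integers $n_{m,i}\ge1$ are public. The total $s=\sum_m s_m$ lies in the box $I=\prod_i[0,N_i]$, where $N_i=\sum_m n_{m,i}$. The parameter $x$ lies in an arbitrary standard Borel space. The posterior is
\begin{equation}\label{eq:model}
\pi_s(dx)=g_s(x)\,\pi_0(dx),\qquad g_z(x)=\frac{e^{z\cdot u(x)}}{Z(z)},\qquad Z(z)=\int e^{z\cdot u(x)}\,\pi_0(dx),
\end{equation}
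where $\pi_0$ is a probability measure and $u=(u_1,\dots,u_d)$ is real valued. We assume throughout that
\[ D:=\max_i\big(\operatorname{ess\,sup}u_i-\operatorname{ess\,inf}u_i\big)\in(0,\infty). \]
Two data sets are \emph{neighbours} if one count of one worker differs by one. A trusted server that releases a draw from $\pi_s$ is $(D,0)$-private.

\begin{example}[Logistic regression]
As in \cite[Example 5.2]{BD22}, let the private data be binary responses. Suppose that the covariates are public and take $d$ values $\xi_1,\dots,\xi_d$, each of which occurs at every worker, and that the prior has bounded support. Then \eqref{eq:model} holds with $u_i(x)=\xi_i^\top x$. The count $s_{m,i}$ is the number of positive responses at $\xi_i$, and $\pi_0$ is the posterior when all responses are zero.
\end{example}

\begin{example}[Categorical data]
For independent records from a model $p(i\mid x)$ on $d$ categories, bounded away from zero, take $u_i(x)=\log p(i\mid x)$ and let $\pi_0$ be the prior. Neighbours differ by the presence of one record, and $Z$ is the marginal likelihood.
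\end{example}

\subsection{Protocols}

A \emph{protocol} generates an almost surely finite sequence of messages in standard Borel spaces, called the transcript. The messages so far determine who speaks next. A worker's message is drawn from a Markov kernel that depends on these messages and on its own data. The server's messages depend only on earlier messages, and the last one is the output $X$. Private randomness and memory are covered by conditioning. Secret channels between workers, shared secrets and computational assumptions are not.

The protocol is \emph{$(\eps,\delta)$-private} if the laws $\P,\P'$ of the transcript on any two neighbours satisfy $\P(A)\le e^\eps\P'(A)+\delta$ for all $A$. Its \emph{error} is the largest total variation distance, over all data sets, between the law of $X$ and $\pi_s$. Fed-PDMC, stopped at a finite time and returning a point of its trajectory, is a protocol in this sense.

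The \emph{privacy cost of exactness} is
\[ \eps^*:=\inf\{\eps>0:\text{for all }\delta,\eta>0\text{ some }(\eps,\delta)\text{-private protocol has error at most }\eta\}. \]
This definition admits asymptotically exact methods as well as perfect samplers.

\subsection{Zeros of the partition function}

The function $Z$ is entire on $\C^d$. Let
\[ R:=\min\{\|z-s\|_1: Z(z)=0,\ s\in I\}. \]
Adding a constant to $u$ changes neither the posteriors nor the zeros. We have
\begin{equation}\label{eq:R}
\pi/D\le R<\infty.
\end{equation}
Indeed, if $\|\im z\|_1<\pi/D$ then the values of $e^{z\cdot u(x)}$ lie in an open half-plane bounded by a line through the origin. And if $Z$ had no zeros, Hadamard's factorization theorem would make it an exponential along each axis, so that $D=0$.

\section{The privacy cost of exactness}
\label{sec:exact}

\subsection{A lower bound for all protocols}

\begin{theorem}\label{thm:lower}
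For every model \eqref{eq:model} with $0<D<\infty$ and every $M\ge1$,
\[ \eps^*\ge\max\left\{\frac D2,\ \ \frac1{120}\log\Big(1+\frac M{R+d}\Big),\ \ \log\frac M{R+d}-4D-6\right\}. \]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its idea is that each worker's privacy controls one further difference of $s\mapsto\pi_s$, so that $M$ workers control the differences up to order about $M$. These differences cannot all be small if $\pi_z$ has a pole nearby.

\subsection{An exact sampler in one round}

Put $\gamma=1/(e^\eps-1)$. For a signed unit vector $v\in\{\pm e_1,\dots,\pm e_d\}$ define
\[ A^vh(z)=h(z)-\gamma\,[h(z+v)-h(z)]. \]
These operators commute. In Algorithm~\ref{alg} the workers add geometric noise, and the server removes its effect by applying the operators to the posterior density as a function of the counts.

\begin{algorithm}[ht!]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
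\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Federated sampling by deconvolution}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Privacy parameter $\eps$; counts $s_m$ held by worker $m$.
\ENSURE A draw $X\sim\pi_s$.
\STATE Each worker draws independent integers $\zeta_{m,i}$ with $\P(\zeta_{m,i}=j)\propto e^{-\eps|j|}$ and sends
\[ y_{m,i}=\min\{n_{m,i},\max\{0,s_{m,i}+\zeta_{m,i}\}\},\qquad i=1,\dots,d. \]
\STATE The server sets $\bar y=\sum_m y_m$ and
\[ A_y=\prod_{(m,i):\,y_{m,i}<n_{m,i}}A^{e_i}\prod_{(m,i):\,y_{m,i}>0}A^{-e_i},\qquad \tilde g_y(x)=\big(A_y\,g_\cdot(x)\big)(\bar y). \]
\STATE The server draws $X$ from $\tilde g_y(x)\,\pi_0(dx)$.
\end{algorithmic}
\end{algorithm}

A priori $\tilde g_y$ is only a signed density. The next theorem, proved in Appendix~\ref{app:upper}, gives a value of $\eps$ for which it is positive.

\begin{theorem}\label{thm:upper}
For a model \eqref{eq:model} with $0<D<\infty$, let
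\[ \eps=40D+\log\Big(1+\frac{900\,dM}R\Big). \]
Then $\tilde g_y$ is a probability density with respect to $\pi_0$ for every $y$. Algorithm~\ref{alg} is $(\eps,0)$-private, and its output has law $\pi_s$ for every data set.
\end{theorem}

By \eqref{eq:R} we have $1+M/R\le(1+M/(R+d))(1+dD)$. The two theorems therefore combine as follows.

\begin{corollary}\label{cor}
With constants that depend only on $d$,
\[ \eps^*\asymp D+\log(1+M/R)\qquad\text{and}\qquad \eps^*=\log(1+M/R)+\mathcal O(1+D). \]
\end{corollary}

\begin{remark}
The term $D$ is already present with a trusted server. For fixed $d$ and $D\le1$, federation thus costs only a constant factor precisely when $M\lesssim RD$. Beyond this point the cost grows linearly in $M$ until it is of order one, and logarithmically afterwards. Interaction can save at most a constant factor.
\end{remark}

\section{Approximate sampling}
\label{sec:approx}

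A finite run of Fed-PDMC has a positive error, and the guarantee of \cite{BD22} has a positive $\delta$. We now quantify how the cost grows as these quantities decrease. Let $d=1$ and put
\[ \sigma^2=\sup_{s\in\R}\Var_{\pi_s}(u),\qquad \chi(\eps)=e^\eps+e^{-\eps}-2. \]
Note that $\chi(\eps)\ge\eps^2$, with asymptotic equality as $\eps\to0$. For real $s$ and $t$, the inequality $\cos w\ge1-w^2/2$ gives
\begin{equation}\label{eq:char}
|Z(s+\mathrm it)|\ge(1-\sigma^2t^2/2)\,Z(s),
\end{equation}
so that $\sigma R\ge\sqrt2$.

\begin{theorem}\label{thm:approx}
Let $d=1$ and let $k$ be a positive integer. There is a universal constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] Suppose $R\le M$ and $102\,\sigma^2R^2\le k\le R/4$. If an $(\eps,\delta)$-private protocol has error $\eta$, and $\eta+CM^2\delta\le e^{-5k}$, then
\[ \chi(\eps)\ge\frac{Mk}{25000\,R^2}. \]
\item[(ii)] Suppose $k\le\min\{M,1/\sigma\}$ and $\chi(\eps)\ge1700\,Mk\sigma^2$. Then there is a one-round $(\eps,0)$-private protocol with error at most $e^{-k}$.
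\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. When $R\le M$ and $\sigma R$ is bounded, the two parts match up to constants. At $k\asymp R$ they reach the value $\chi(\eps)\asymp M/R$, in line with Corollary~\ref{cor}.

\section{Examples}
\label{sec:examples}

We take $N$ binary observations with success probability $e^x/(1+e^x)$, so that $d=1$ and $u(x)=x$. Only the prior changes between the examples.

\subsection{Two hypotheses}

Let the prior be uniform on $\{-\beta,\beta\}$ with $0<\beta\le1$. Then $Z(z)$ is proportional to $\cosh(\beta(z-N/2))$. Hence $D=2\beta$, $\sigma=\beta$ and $R=\pi/(2\beta)$, and
\[ \eps^*\asymp\log(1+M\beta). \]
Suppose that $M\beta\le1$. A trusted server needs $\eps\asymp\beta$, and an untrusted server achieves error $e^{-k}$, for $k\le M$, with $\eps=\mathcal O(\beta\sqrt{Mk})$. Exactness needs $\eps\asymp M\beta$, which would be enough for a trusted server to release of order $M$ independent draws.

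\subsection{Logistic regression with a uniform prior}
\label{sec:uniform}

Let the prior be uniform on $[-1,1]$, so that $D=2$. We claim that $R\asymp1/\sigma\asymp\sqrt N$.

On $[-1,1]$ the second derivative of $\log(1+e^x)$ is at least $c_0=e/(1+e)^2$, with equality at $x=1$. The Brascamp--Lieb inequality \cite{BL76} bounds the variance of a density $e^{-U}$ on an interval by $1/\inf U''$. Thus $\sigma^2\le1/(c_0N)$, and $R\ge\sqrt2/\sigma\ge\sqrt{2c_0N}$.

For the converse put $s_1=Ne/(1+e)$ and substitute $x=1-w/\sqrt{c_0N}$. Up to a nonvanishing factor,
\[ Z\big(s_1+z\sqrt{c_0N}\big)=\int_0^{2\sqrt{c_0N}}e^{-zw-V_N(w)}\,dw, \]
where $V_N(w)\ge w^2/2$ and $V_N(w)\to w^2/2$. By dominated convergence, the integral tends to $\sqrt{\pi/2}\,e^{z^2/2}\operatorname{erfc}(z/\sqrt2)$, locally uniformly in $z$. The function $\operatorname{erfc}$ has complex zeros \cite[\S7.13]{DLMF}, so Hurwitz's theorem gives $R=\mathcal O(\sqrt N)$. This proves the claim, and Corollary~\ref{cor} yields
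\[ \eps^*=\log\big(1+M/\sqrt N\big)+\mathcal O(1). \]
A bounded privacy budget therefore supports exact sampling for only $\mathcal O(\sqrt N)$ workers. By Theorem~\ref{thm:approx}(ii), it supports any fixed accuracy for of order $N$ workers. For $M\asymp N^{3/4}$, exactness needs $\eps=\frac14\log N+\mathcal O(1)$, whereas $\eps=\mathcal O(N^{-1/8})$ suffices for any fixed accuracy.

Theorem~\ref{thm:approx} also describes the transition. There is a constant $C'$ such that, for $M\ge C'\sqrt N$ and $C'\le\log(1/\eta)\le\sqrt N/C'$, the best $(\eps,0)$-private sampler with error $\eta$ has
\[ \chi(\eps)\asymp\frac MN\log\frac1\eta. \]

\subsection{A prior with distant zeros}

Let $\pi_0$ be the law of the average of $N$ independent fair signs. This corresponds to the prior proportional to $(1+e^x)^N\pi_0(dx)$. Now $Z(z)=\cosh(z/N)^N$, so $D=2$ and $\sigma^2=1/N$, as in Section~\ref{sec:uniform} up to constants. But $R=\pi N/2$, and hence $\eps^*=\mathcal O(1)$ for all $M\le N$. The sensitivity and the posterior variance do not determine the cost of exactness.

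\section{Discussion}

For count data with bounded log-likelihood contributions, the combination of exactness and privacy sought in \cite{BD22} is available in a strong form: one round, no bias and $\delta=0$. Its price is set by the nearest complex zero of the partition function. For a fixed number of counts, no choice of dynamics or amount of interaction lowers this price by more than a constant factor.

Several questions remain. We have not determined the dependence on $d$, or the cost of approximate sampling when $R>M$ or $\sigma R$ is large. Our lower bounds apply to any number of draws, but our samplers produce one. We have also ignored the work done by the server, which has to sample from a signed combination of posteriors. Fed-PDMC needs only local gradients and applies to far more general models, and it would be of interest to approach the optimal privacy with a method of that kind.

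\begin{thebibliography}{FGWC16}

\bibitem[APP26]{APP26} A.~Auddy, X.~Peng, and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

\bibitem[Bar16]{Bar16} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem[BD22]{BD22} J.~Bierkens and A.~B. Duncan. Federated Bayesian computation via piecewise deterministic Markov processes. arXiv:2210.13816, 2022.

\bibitem[BJRD25]{BJRD25} A.~Bertazzi, T.~Johnston, G.~O. Roberts, and A.~Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150, 2025.

\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[BNO08]{BNO08} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: simultaneously solving how and what. In \emph{CRYPTO}, 2008.

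\bibitem[BNS18]{BNS18} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.

\bibitem[BS18]{BS18} G.~Bernstein and D.~Sheldon. Differentially private Bayesian inference for exponential families. arXiv:1809.02188, 2018.

\bibitem[CDD$^+$25]{CDD25} F.~Calmon, E.~Du, C.~Dwork, B.~Finley, and G.~Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314, 2025.

\bibitem[CSS12]{CSS12} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.

\bibitem[DLMF]{DLMF} \emph{NIST Digital Library of Mathematical Functions}.

\bibitem[DNZ$^+$17]{DNZ17} C.~Dimitrakakis, B.~Nelson, Z.~Zhang, A.~Mitrokotsa, and B.~Rubinstein. Differential privacy for Bayesian inference through posterior sampling. \emph{J. Mach. Learn. Res.}, 18, 2017.

\bibitem[FGWC16]{FGWC16} J.~Foulds, J.~Geumlek, M.~Welling, and K.~Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. arXiv:1603.07294, 2016.

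\bibitem[GRS12]{GRS12} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.}, 41:1673--1693, 2012.

\bibitem[GS10]{GS10} M.~Gupte and M.~Sundararajan. Universally optimal privacy mechanisms for minimax agents. In \emph{PODS}, 2010.

\bibitem[HIPS26]{HIPS26} Q.~Hillebrand, J.~Imola, R.~Pagh, and S.~Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

\bibitem[HJDH19]{HJDH19} M.~A. Heikkil\"a, J.~J\"alk\"o, O.~Dikmen, and A.~Honkela. Differentially private Markov chain Monte Carlo. arXiv:1901.10275, 2019.

\bibitem[KOV14]{KOV14} P.~Kairouz, S.~Oh, and P.~Viswanath. Differentially private multi-party computation: optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

\bibitem[LMW$^+$23]{LMW23} Y.~Lin, Y.-A. Ma, Y.-X. Wang, R.~Redberg, and Z.~Bu. Tractable MCMC for private learning with pure and Gaussian differential privacy. arXiv:2310.14661, 2023.

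\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[NP05]{NP05} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115, 2005.

\bibitem[Wal85]{Wal85} W.~Walter. An elementary proof of the Cauchy--Kowalevsky theorem. \emph{Amer. Math. Monthly}, 92:115--126, 1985.

\bibitem[WFS15]{WFS15} Y.-X. Wang, S.~E. Fienberg, and A.~Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. arXiv:1502.07645, 2015.

\bibitem[YE19]{YE19} S.~Y{\i}ld{\i}r{\i}m and B.~Ermi\c{s}. Exact MCMC with differentially private moves. \emph{Stat. Comput.}, 29:947--963, 2019.

\bibitem[YL52]{YL52} C.~N. Yang and T.~D. Lee. Statistical theory of equations of state and phase transitions.~I. \emph{Phys. Rev.}, 87:404--409, 1952.

\bibitem[ZL26]{ZL26} R.~Zhou and F.~Liu. On inherent privacy of posterior sampling: a unified R\'enyi-divergence framework. arXiv:2610.19573, 2026.

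\end{thebibliography}

\appendix

\section{Two lemmas on private protocols}

Fix a data set, a set $\mathcal A$ of workers, and for each $m\in\mathcal A$ one of its counts that is below its maximum. For $T\subset\mathcal A$, let $\P_T$ be the law of the transcript when the workers in $T$ raise their chosen counts by one. We call these $2^{|\mathcal A|}$ data sets a \emph{cube}.

At each of its turns, a worker $m\in\mathcal A$ uses one of two message laws, with densities $k_0$ (if $m\notin T$) and $k_1$ (if $m\in T$) relative to their sum. The likelihood of any initial part of the transcript is therefore a product over workers, in which the factor of worker $m$ depends on $T$ only through whether $m\in T$. Let $r_m$ be the product of the ratios $k_1/k_0$ over the messages that $m$ has sent so far.

The first lemma removes $\delta$. For non-interactive local protocols a result of this type is due to \cite{BNS18}.

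\begin{lemma}\label{lem:delta}
Given an $(\eps,\delta)$-private protocol, a cube and $a>0$, there is a protocol that is $(\eps+2a,0)$-private on the cube, and whose output laws on the cube differ from the original ones by at most $4Me^{\eps+a}(1+1/a)^2\delta$ in total variation.
\end{lemma}

\begin{proof}
Say that worker $m$ \emph{exits} when $r_m$ first leaves $[e^{-\eps-a},e^{\eps+a}]$. Let $E$ be the event that it exits upwards, let $m\notin T$, and put $T'=T\cup\{m\}$. Splitting $E$ by the time of exit gives $\P_T(E)\le e^{-\eps-a}\P_{T'}(E)$. Privacy then gives $\P_{T'}(E)\le e^{-a}\P_{T'}(E)+\delta$, so both probabilities are at most $(1+1/a)\delta$. Downward exits are symmetric. Hence on every data set of the cube, $m$ exits with probability at most $\delta'=2(1+1/a)\delta$.

Modify the protocol as follows. At a turn of $m\in\mathcal A$, let $p_0$ and $p_1$ be the probabilities that its next message is an exit under $k_0$ and $k_1$, and put $p=\min\{1,(p_0+p_1)/a\}$. The worker aborts with probability $p$. Otherwise it draws its message as before, but aborts in place of sending an exit. After an abort the server outputs a fixed point.

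A message that is sent keeps its likelihood ratio. If $p>0$, an abort has likelihood ratio
\[ \frac{p+(1-p)p_1}{p+(1-p)p_0}\in\big[(1+a)^{-1},1+a\big]. \]
The new protocol is thus $(\eps+2a,0)$-private on the cube.

Couple the two protocols until an abort. At any turn, an abort has conditional probability at most $(1+1/a)(p_0+p_1)$. Let $b=1$ if $m\in T$ and $b=0$ otherwise. Sum over the turns of $m$ in the original protocol at which no worker has yet exited. Then
\[ \E_T\sum p_b\le\delta',\qquad \E_T\sum p_{1-b}\le e^{\eps+a}\,\E_{T\triangle\{m\}}\sum p_{1-b}\le e^{\eps+a}\delta'. \]
So the probability of an abort is at most $M(1+1/a)(1+e^{\eps+a})\delta'$.
\end{proof}

The second lemma is a consequence of the structure found in \cite{KOV14}. We include a direct proof.

\begin{lemma}\label{lem:bessel}
Suppose that a protocol is $(\eps,0)$-private on a cube. For a complex function $f$ with $|f|\le1$ and for $S\subset\mathcal A$, put $\hat f(S)=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\E_Tf(X)$. Then
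\[ \sum_{S\subset\mathcal A}\chi(\eps)^{-|S|}\,|\hat f(S)|^2\le1. \]
\end{lemma}

\begin{proof}
Work under $\P_\emptyset$, with $r_m$ evaluated at the end of the protocol. We have $r_m\in[e^{-\eps},e^\eps]$ and $d\P_T/d\P_\emptyset=\prod_{m\in T}r_m$. Given the transcript, draw independent variables $\xi_m\in\{e^{-\eps}-1,e^\eps-1\}$ with conditional means $r_m-1$, and put $\xi_S=\prod_{m\in S}\xi_m$. Expanding $\prod_{m\in S}(r_m-1)$ shows that $\E[f(X)\xi_S]=\hat f(S)$, and that $\E\,\xi_S=0$ for $S\ne\emptyset$.

The moments $\E\,\xi_S$ determine the joint law of two-valued variables. So the $\xi_m$ are also unconditionally independent, with mean zero and variance $(e^\eps-1)(1-e^{-\eps})=\chi(\eps)$. The claim is Bessel's inequality for the orthogonal system $(\xi_S)$.
\end{proof}

\section{The lower bound for exact sampling}
\label{app:lower}

We first move the origin close to a zero. Let $z_0$ be a zero of $Z$ at distance $R$ from $I$, and let $s_0\in I$ be an integer point with $\|z_0-s_0\|_1\le R+d/2$. Replacing $s_{m,i}$ by $n_{m,i}-s_{m,i}$ and $u_i$ by $-u_i$ where necessary, we may assume that $s_{0,i}\le N_i/2$ for all $i$. Then $N_i-s_{0,i}\ge M':=\lceil M/2\rceil$. Hence there is a data set with total $s_0$ in which each of the first $M'$ workers can raise any of its counts. All cubes below start from this data set.

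We measure counts from $s_0$ and rename $\pi_{s_0}$ as $\pi_0$. Then $Z(0)=1$ and $\|z_0\|_1\le R+d/2$. Define
\[ f=e^{-\mathrm i\,(\im z_0)\cdot u},\qquad Z_f(z)=\int f\,e^{z\cdot u}\,d\pi_0,\qquad F(s)=\int f\,d\pi_s=\frac{Z_f(s)}{Z(s)}. \]
For any polynomial $P$, the entire function $W=PZ-Z_f$ satisfies
\begin{equation}\label{eq:W}
W(s)=(P(s)-F(s))\,Z(s)\quad(s\in\R^d),\qquad |W(z_0)|=Z(\re z_0).
\end{equation}
We use multi-index notation, and write $\Delta^\alpha$ for forward differences with unit step.

\begin{lemma}\label{lem:diff}
Let $\eps>\eps^*$. Then $D\le2\eps$, and $|\Delta^\alpha F(0)|\le(4\chi(\eps)j/M)^{j/2}$ whenever $1\le|\alpha|=j\le M'$.
\end{lemma}

\begin{proof}
Letting $\delta$ and the error tend to zero in the privacy inequality for $X$ gives $e^{-\eps}\le d\pi_{e_i}/d\pi_0\le e^\eps$. Hence $D\le2\eps$.

By Lemma~\ref{lem:delta}, every cube admits $(\eps,0)$-private protocols with arbitrarily small error. In the limit, Lemma~\ref{lem:bessel} holds with $\E_Tf(X)$ replaced by the exact posterior expectation. Form $j$ disjoint groups of $L=\lfloor M'/j\rfloor\ge M/(4j)$ workers. For each $i$, let the workers in $\alpha_i$ of the groups choose their $i$th count. Each of the $L^j$ sets $S$ with one member from every group has $\hat f(S)=\Delta^\alpha F(0)$. Therefore $L^j|\Delta^\alpha F(0)|^2\le\chi(\eps)^j$.
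\end{proof}

\begin{lemma}\label{lem:newton}
Let $k\ge0$ be an integer, and suppose that $|\Delta^\alpha F(0)|\le\lambda^{|\alpha|}$ for $1\le|\alpha|\le k$, where $\lambda\ge0$. Let $\theta\ge\lambda+1-e^{-D}$ and $1\le t<1/\theta$. Then, with $r=R+d$,
\[ (k+1)\log t\le\log2+r\,[D-\log(1-t\theta)]. \]
\end{lemma}

\begin{proof}
Add a constant to $u$ so that $u_i\in[-D,0]$ for all $i$. This multiplies $F$ by a constant of modulus one. Put $w_i=e^{u_i}-1$, so that $0<1+w_i\le1$ and $|w_i|\le1-e^{-D}$. Let $P(z)=\sum_{|\alpha|\le k}\binom z\alpha\Delta^\alpha F(0)$. The binomial series gives
\[ \binom z\alpha e^{z\cdot u}=(1+w)^\alpha\sum_{\nu\ge\alpha}\binom z\nu\binom\nu\alpha w^{\nu-\alpha}, \]
and for fixed $z$ this converges absolutely and uniformly in $x$. Hence $W(z)=\sum_\nu\binom z\nu c_\nu$, where
\[ c_\nu=\int\Big[\sum_{\alpha\le\nu,\ |\alpha|\le k}\binom\nu\alpha\Delta^\alpha F(0)\,(1+w)^\alpha w^{\nu-\alpha}-f\,w^\nu\Big]\,d\pi_0. \]
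By the binomial theorem, $|c_\nu|\le2\theta^{|\nu|}$.

For $|\nu|\le k$, Newton's formula gives $P(\nu)=F(\nu)$, so $\sum_{\alpha\le\nu}\binom\nu\alpha c_\alpha=W(\nu)=0$. By induction, $c_\nu=0$ for $|\nu|\le k$. For $z\in\C$ and $0\le y<1$ we have $\sum_n|\binom zn|y^n\le(1-y)^{-|z|}$. Together with \eqref{eq:W}, this yields
\[ e^{-Dr}\le Z(\re z_0)=|W(z_0)|\le2\,t^{-k-1}\sum_\nu\Big|\binom{z_0}\nu\Big|(t\theta)^{|\nu|}\le2\,t^{-k-1}(1-t\theta)^{-r}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps>\eps^*$. It suffices to prove the three bounds for $\eps$. The first is part of Lemma~\ref{lem:diff}. By the same lemma, Lemma~\ref{lem:newton} applies to any $k\le M'$ with $\lambda=2\sqrt{\chi(\eps)k/M}$.

Take $k=\lfloor Me^{-\eps-2D}/16\rfloor$. As $\chi(\eps)\le e^\eps$, we have $\lambda\le e^{-D}/2$. We may therefore use $\theta=1-e^{-D}/2$ and $t=1+e^{-D}/4$, for which $\log t\ge e^{-D}/5$ and $1-t\theta\ge e^{-D}/4$. Since $r\ge1$,
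\[ \tfrac15(k+1)e^{-D}\le r(2D+\log8)\le3re^D,\qquad\text{so}\qquad M\le240\,r\,e^{\eps+4D}. \]
This proves the third bound. If $\eps\ge1/20$, it also gives $\log(1+M/r)\le\log241+9\eps\le120\eps$, which is the second.

If $\eps<1/20$, take $k=M'$. Then $\lambda\le3\eps$ and $1-e^{-D}\le2\eps$, so we may use $\theta=5\eps$ and $t=2$. As $-\log(1-10\eps)\le20\eps$, we obtain $M'\log2\le22\eps r$. Hence $M/r\le64\eps$, and the second bound follows in this case too.
\end{proof}

\section{Correctness of the exact sampler}
\label{app:upper}

The first lemma is the known inversion formula for geometric noise \cite{GS10,HIPS26}, with the boundary terms that we need.

\begin{lemma}\label{lem:unbiased}
For every $\eps>0$, every data set and every $x$, we have $\E\,\tilde g_y(x)=g_s(x)$.
\end{lemma}

\begin{proof}
The variables $y_{m,i}$ are independent, so we can average over them one at a time. It thus suffices to treat one count $s\in\{0,\dots,n\}$ and one function $h$ on $\{0,\dots,n\}$.

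Let $q=e^{-\eps}$ and let $\mathsf S$ be the unit shift, so that $A^{\pm}=(1-q\mathsf S^{\pm1})/(1-q)$. The noise $\zeta$ is a difference of two independent geometric variables. Hence the operator $Gh(s)=\E\,h(s+\zeta)$ is the inverse of $A^+A^-$ on bounded sequences.

Extend $h$ to $\Z$ by requiring $A^-h$ to be constant on $\{j\ge n\}$ and $A^+h$ to be constant on $\{j\le0\}$. The extension is bounded because $q<1$. Then $A^+A^-h(j)$ equals $A^-h(n)$ for $j\ge n$, and $A^+h(0)$ for $j\le0$. So $A^+A^-h(s+\zeta)=A_yh(y)$, where $y$ is the truncated message, and the expectation of this is $h(s)$.
\end{proof}

From now on add a constant to $u$ so that $|u_i|\le D/2$ almost everywhere, and fix an $x$ for which these bounds hold. Put
\[ B=5D,\qquad \rho=R/8,\qquad \omega=\rho/(4dM). \]
Distances are taken in $\|\cdot\|_1$, and $\partial^n$ denotes any partial derivative of order $n$.

\begin{lemma}\label{lem:start}
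The function $L_0(z)=\log g_z(x)$ has a holomorphic branch, real at real points, on the open $R$-neighbourhood of $I$. On the $\rho$-neighbourhood it satisfies $|\partial L_0|\le B$ and $|\partial^2L_0|\le B/\rho$.
\end{lemma}

\begin{proof}
The $R$-neighbourhood is convex and contains no zero of $Z$. For $s\in I$, the function $\Lambda(z)=\log Z(s+z)-\log Z(s)$ vanishes at the origin and has real part at most $DR/2$ for $\|z\|_1<R$. The Borel--Carath\'eodory inequality, applied on complex lines through the origin, gives $|\Lambda|\le DR$ for $\|z\|_1\le R/2$. By Cauchy's estimate, $|\partial\Lambda|\le4D$ for $\|z\|_1\le R/4$. So $|\partial L_0|\le B$ on the $2\rho$-neighbourhood of $I$, and Cauchy's estimate gives the second bound.
\end{proof}

\begin{lemma}\label{lem:positive}
With $\eps$ as in Theorem~\ref{thm:upper}, we have $\tilde g_y(x)>0$ for every $y$.
\end{lemma}

\begin{proof}
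We apply the factors of $A_y$ one by one. At each step we give up a layer of width $\omega$ of the complex domain.

\emph{Constants.} We have $1/\gamma=(e^{8B}-1)+900e^{8B}dM/R$, and $e^{8B}-1\ge2(e^{4B}-1)\ge8Be^{2B}$. With $b=2\gamma e^{2B}$, it follows that
\begin{equation}\label{eq:constants}
\gamma(e^{2B}-1)\le\tfrac12,\qquad bB\le\tfrac14,\qquad b/\omega\le e^{-6B}/14.
\end{equation}
So $Q(w)=\log(1-\gamma(e^w-1))$ is holomorphic near the disc $|w|\le2B$, and real for real $w$. On this disc, $|Q'|\le b$ and $|Q''|=|Q'-(Q')^2|\le b+b^2$.

\emph{Domains.} Write $A_y=A^{v_J}\cdots A^{v_1}$, where $J\le2dM$. For $0\le j\le J$ define
\[ I_j=\bar y+\sum_{n>j}[0,1]v_n,\qquad \ell_j(z)=\rho-j\omega-\operatorname{dist}(z,I_j),\qquad \Omega_j=\{\ell_j>0\}. \]
A factor $A^{e_i}$ occurs only for a message below its maximum, and a factor $A^{-e_i}$ only for a positive message. Hence $I_0\subset I$. Also $\bar y\in\Omega_J$, because $J\omega\le\rho/2$. For $j<n$ and $0\le t\le1$ we have $I_n+tv_{j+1}\subset I_j$, so
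\begin{equation}\label{eq:nested}
\ell_j(z+tv_{j+1})\ge\ell_n(z)+(n-j)\omega.
\end{equation}

\emph{Induction.} We claim that $A^{v_j}\cdots A^{v_1}e^{L_0}=e^{L_j}$ on $\Omega_j$, where $L_j$ is holomorphic, real at real points, and satisfies
\begin{equation}\label{eq:induction}
|\partial L_j|\le2B,\qquad |\partial^2L_j|\le2B(\rho\,\ell_j)^{-1/2}.
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:start}. Suppose that it holds for all $j<n$. Cauchy's estimate on a disc of radius $\ell_j(z)/2$ then gives
\[ |\partial^3L_j|\le6B\rho^{-1/2}\ell_j^{-3/2}. \]
On $\Omega_{j+1}$ put $\phi_j(z)=L_j(z+v_{j+1})-L_j(z)$. This is the integral of a first derivative along a unit segment, which lies in $\Omega_j$ by \eqref{eq:nested}. Hence $|\phi_j|\le2B$, and we can define $L_{j+1}=L_j+Q(\phi_j)$. It satisfies $e^{L_{j+1}}=A^{v_{j+1}}e^{L_j}$. On $\Omega_n$ we thus have
\[ L_n=L_0+\sum_{j<n}Q(\phi_j). \]

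Fix $z\in\Omega_n$, and write $\ell=\ell_n(z)$ and $t_j=\ell+(n-j)\omega\le\rho$. By \eqref{eq:nested},
\[ |\partial\phi_j(z)|\le2B\rho^{-1/2}t_j^{-1/2},\qquad |\partial^2\phi_j(z)|\le6B\rho^{-1/2}t_j^{-3/2}. \]
Comparison with integrals, and $t_j\ge\ell$, give
\[ \sum_{j<n}t_j^{-1/2}\le\frac{2\sqrt\rho}\omega,\qquad \sum_{j<n}t_j^{-1}\le\frac{2\sqrt\rho}{\omega\sqrt\ell},\qquad \sum_{j<n}t_j^{-3/2}\le\frac2{\omega\sqrt\ell}. \]
The chain rule and Lemma~\ref{lem:start} now yield
\begin{align*}
|\partial L_n(z)|&\le B\,(1+4b/\omega),\\
|\partial^2L_n(z)|&\le\frac B\rho+\frac{12\,bB}{\omega\sqrt{\rho\ell}}+\frac{8(b+b^2)B^2}{\omega\sqrt{\rho\ell}}
\le\frac B{\sqrt{\rho\ell}}\Big[1+\frac b\omega(12+8B+8bB)\Big].
\end{align*}
By \eqref{eq:constants}, these bounds imply \eqref{eq:induction} for $j=n$. The claim follows, and $\tilde g_y(x)=e^{L_J(\bar y)}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
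Each $g_s$ integrates to one and $A_y$ fixes constants, so $\int\tilde g_y\,d\pi_0=1$. By Lemma~\ref{lem:positive}, $\tilde g_y$ is a probability density. By Lemma~\ref{lem:unbiased}, $X$ has law $\pi_s$. Changing $s_{m,i}$ by one changes the probabilities of $s_{m,i}+\zeta_{m,i}$ by a factor of at most $e^\eps$, and the transcript depends on the data only through these noisy counts. So the protocol is $(\eps,0)$-private.
\end{proof}

\section{Approximate sampling}
\label{app:approx}

We will use that $(\log Z)''\le\sigma^2$ on $\R$. Consequently, if $u$ is centred under $\pi_s$, then
\begin{equation}\label{eq:subgauss}
1\le Z(s+t)/Z(s)\le e^{\sigma^2t^2/2}\qquad(t\in\R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Use the origin, the cube of $M'$ workers and the function $f$ of Appendix~\ref{app:lower}, with $u$ centred under $\pi_0$. As $R\ge4$, we have $|z_0|\le2R$. We first show that a protocol that is $(\eps,0)$-private on the cube, and has error $\eta\le e^{-5k}$ there, satisfies
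\begin{equation}\label{eq:pure}
\chi:=\chi(\eps)\ge\frac{Mk}{1320\,R^2}.
\end{equation}

Let $\bar F(j)$ be the average of $\E_Tf(X)$ over $|T|=j$, so that $|\bar F(j)-F(j)|\le2\eta$. The difference $\Delta^j\bar F(0)$ is the average of $\hat f(S)$ over $|S|=j$. By Lemma~\ref{lem:bessel},
\[ |\Delta^j\bar F(0)|^2\le\chi^j\Big/\binom{M'}j\le(2e\chi/M)^j\,j!. \]
Since $R/2\le M'$, we may define $P(z)=\sum_{j\le R/2}\binom zj\Delta^j\bar F(0)$. It agrees with $\bar F$ at the integers in $[0,R/2]$. For $|z|\le10R$ and $j\le R/2$ we have $|\binom zj|\le(11R)^j/j!$. With $w^2=660R^2\chi/M$, the Cauchy--Schwarz inequality gives
\[ |P(z)|\le\sum_j\frac{w^j}{\sqrt{j!}}\le\sqrt2\,e^{w^2}. \]
Put $K=3\exp(w^2+50\sigma^2R^2)$. By \eqref{eq:W} and \eqref{eq:subgauss}, we have $|W|\le K$ on $|z|\le10R$, and $|W|\le\eta K$ at the integers in $[0,R/2]$, while $|W(z_0)|\ge1$.

Interpolate $W$ at the nodes $0,\tau,\dots,k\tau$, where $\tau=\lfloor R/(2k)\rfloor\ge R/(4k)$. Every node is within $2.5R$ of $z_0$, and at least $9.5R$ from the circle $|z|=10R$. The absolute values of the Lagrange basis polynomials at $z_0$ sum to at most
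\[ (2.5R/\tau)^k\,2^k/k!\le(20e)^k\le e^{4k}. \]
Hermite's contour formula on the circle bounds the interpolation remainder at $z_0$ by $\frac54(5/19)^{k+1}K\le e^{-k}K$. Hence $1\le K(\eta e^{4k}+e^{-k})\le2Ke^{-k}$, that is,
\[ k\le\log6+660R^2\chi/M+50\sigma^2R^2. \]
As $\log6\le2\le\sigma^2R^2\le k/102$, this proves \eqref{eq:pure}.

Now suppose that an $(\eps,\delta)$-private protocol violates the theorem. Increase $\eps$ until $\chi(\eps)=Mk/(25000R^2)$. This value lies between $1/(25000M)$ and $M$. With $a=\min\{\eps,1\}$, it follows that $e^{\eps+a}(1+1/a)^2$ is at most a universal constant times $M$. For a suitable $C$, Lemma~\ref{lem:delta} gives an $(\eps+2a,0)$-private protocol with error at most $\eta+CM^2\delta\le e^{-5k}$ on the cube. But $\chi(\eps+2a)\le(1+2\cosh1)^2\chi(\eps)\le17\chi(\eps)$, which contradicts \eqref{eq:pure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
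Each worker sends $s_m+\zeta_m$, with the noise of Algorithm~\ref{alg} but no truncation. This is $(\eps,0)$-private. Let $y\in\Z$ be the sum of the messages. Let $G$ be the averaging operator from Lemma~\ref{lem:unbiased}, so that $G^{-1}=1-H$, where
\[ Hh(y)=\frac{h(y+1)-2h(y)+h(y-1)}{\chi(\eps)}. \]
The server uses the truncated inverse $\mathcal T=\sum_{j<k}\binom Mj(-H)^j$ of $G^M$. It draws $X$ from the normalized positive part of the signed density $\mathcal Tg_y$, which has integral one.

We first bound the terms of $\mathcal T$. Fix $y$ and centre $u$ under $\pi_y$. For $|\im z|\le1/\sigma$, \eqref{eq:char} and \eqref{eq:subgauss} give
\[ \|g_{y+z}/g_y\|_{L^k(\pi_y)}\le2\exp\big(k\sigma^2(\re z)^2/2\big). \]
For $1\le j\le k$, the function $\chi(\eps)^jH^jg_y$ is an average of the derivatives $\partial_z^{2j}g_{y+z}$ over real $|z|\le j$. Apply Cauchy's formula with radius $\sqrt{j/k}/\sigma$, which lies in $[j,1/\sigma]$ because $k\le1/\sigma$. This gives
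\begin{equation}\label{eq:terms}
\binom Mj\Big\|\frac{H^jg_y}{g_y}\Big\|_{L^k(\pi_y)}\le\Big(\frac{eM}{j\,\chi(\eps)}\Big)^j\,2e^{2j}\,(2j)!\,\Big(\frac{k\sigma^2}j\Big)^j\le2\vartheta^j,
\end{equation}
where $\vartheta=4e^3Mk\sigma^2/\chi(\eps)\le1/20$.

Next we bound the bias. Taylor's formula for $t\mapsto(1-tH)^M$, together with $G(1-tH)=t+(1-t)G$, shows that
\[ 1-G^M\mathcal T=k\binom Mk\int_0^1(1-t)^{k-1}\,G^k\,[t+(1-t)G]^{M-k}\,dt\ (-H)^k. \]
The operators $G$ and $t+(1-t)G$ are averages of shifts. By \eqref{eq:terms} with $j=k$, the function $\E\,\mathcal Tg_y=G^M\mathcal Tg_s$ is within $2\vartheta^k$ of $g_s$ in $L^1(\pi_0)$.

Finally, let $Y=\mathcal Tg_y/g_y-1$. By \eqref{eq:terms}, $\|Y\|_{L^k(\pi_y)}\le2\vartheta/(1-\vartheta)\le1/9$. The negative part of $\mathcal Tg_y$ therefore has mass at most $\int|Y|^k\,d\pi_y\le9^{-k}$. Passing to the normalized positive part changes $\mathcal Tg_y$ by twice this mass in $L^1(\pi_0)$. The error of the protocol is thus at most $20^{-k}+9^{-k}\le e^{-k}$.
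\end{proof}

\end{document}
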